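# Efficient selection among equivariant regression fits on arbitrary designs when a smooth error density is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression models are fitted by arbitrary equivariant methods, for instance by maximizing likelihoods that need not match the error distribution. We show that there is a selection rule whose squared error loss is asymptotically that of the best fit, with no condition on the leverages and no smoothness or convexity of the fitting methods. The errors are independent, identically distributed and centered. Their unknown density is positive, mildly smooth and has a characteristic function without real zeros. We assume that the best fit is consistent, that the sum of the powers $-N$ of the least squares risks tends to zero, and that a moment of order above $2N+2$ exists. This order cannot be lowered. The rule is randomized and involves a minimax construction; we do not give an efficient algorithm.

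*Keywords and Phrases:* variable selection, asymptotic optimality, robust regression, leverage, equivariant estimator

*AMS Subject Classification:* Primary 62J05, Secondary 62F35, 62C20

## 1. Introduction and Results

Let $Y=\mu+e\in\mathbb R^n$, where $\mu$ is unknown and the $e_i$ are independent with a common unknown law $F$. This law does not depend on $n$ and has density $f$, mean zero and variance $\sigma^2$. A finite family $P_n$ of candidates is given. A candidate $p$ consists of a subspace $V_p\subset\mathbb R^n$ of dimension $k(p)\ge1$, with hat matrix $M_p$, and a Borel map $\hat\mu_p:\mathbb R^n\to V_p$ that is *equivariant*:
$$\hat\mu_p(y+v)=\hat\mu_p(y)+v,\qquad v\in V_p .$$
Several candidates may share a subspace, so the likelihood can be selected together with the variables. The loss is $L_n(p)=\|\hat\mu_p(Y)-\mu\|^2$, and a selection $\hat p$ is *asymptotically optimal* if
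$$L_n(\hat p)\big/\min_{p\in P_n}L_n(p)\xrightarrow{p}1 .$$
For a subspace $V$ with orthogonal projection $\Pi_V$, put $B(V)=\|\mu-\Pi_V\mu\|^2$. Write $B(p)=B(V_p)$ and $R_n(p)=k(p)+B(p)$, which is the least squares risk up to constant factors.

For least squares, optimal selectors go back to Shibata (1981) and Li (1987). Härdle (1987) treats M-estimates based on an incorrect likelihood with score $\psi$. He selects by minimizing $-\|\hat\mu_p\|^2+2\gamma k(p)$, where $\gamma=E\psi^2/(E\psi')^2$. His theorem requires a twice differentiable $\psi$ and
$$\max_{p\in P_n}h(p)R_n(p)\to0, \tag{1}$$
where $h(p)$ is the largest diagonal element of $M_p$. So every model must have dimension $o(\sqrt n)$ and squared bias $o(n/k(p))$. Related robust criteria are due to Ronchetti (1985) and Burman and Nolan (1995).

Later results avoid (1) at other costs. Baraud, Giraud and Huet (2014) select among arbitrary estimators, under Gaussian errors and up to a constant factor. Bellec and Shen (2022) and Bellec and Koriyama (2023) obtain the constant one for convex M-estimates, under Gaussian designs with dimension proportional to $n$. For general estimators, Oliveira, Lei and Tibshirani (2021) estimate the risk at an inflated Gaussian noise level, and Wainwright (2025) gives upper bounds on the loss.

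Here we remove (1) and all assumptions on $\psi$, and keep the constant one, a fixed design and an unknown error law. Put $g_p=\hat\mu_p(Y)-M_pY$ and $u_p=g_p/\|g_p\|$, with $u_p=0$ if $g_p=0$. Then
$$L_n(p)=B(p)+\|M_pe\|^2+\|g_p\|^2+2\|g_p\|\langle e,u_p\rangle. \tag{2}$$
The first two terms form the least squares loss, and the third is observed. The difficulty is $\langle e,u_p\rangle$, since $u_p$ can be a very irregular function of $Y$. In Section 5 we construct estimates $t_p$ of this quantity. Let $\mathrm{RSS}(p)=\|Y-M_pY\|^2$, and let $\hat\sigma^2$ be the minimum of $\mathrm{RSS}(p)/(n-k(p))$ over $k(p)\le n/2$ (zero if there is no such candidate). Our score is
$$W_n(p)=\mathrm{RSS}(p)+\hat\sigma^2k(p)+\big(\hat\sigma^2k(p)+\|g_p\|^2+2\|g_p\|t_p\big)_++\frac{k(p)^2}{n}.$$

In expectations of functions of one variable, $e$ denotes a single error. Put $\Delta_x(u)=f(u-x)/f(u)-1$.

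**Condition 1.** The density $f$ is positive and its characteristic function has no real zero. There are $\alpha>0$ and a function $s$, the score $-f'/f$, such that $E|s(e)|^{2+\alpha}<\infty$ and
$$\big\{E(\Delta_x(e)-xs(e))^2\big\}^{1/2}=O(|x|^{1+\alpha}),\qquad x\to0 .$$

**Condition 2.** For some real $N\ge1$, $\sum_{p\in P_n}R_n(p)^{-N}\to0$, and $E|e|^q<\infty$ for some $q>2N+2$.

**Condition 3.** $\min_{p\in P_n}L_n(p)=o_p(n)$.

*Remark 1.* The summability in Condition 2 is also assumed by Härdle. Condition 3 concerns only the best candidate. It holds, for example, if the least squares fits are among the candidates and $\min_pR_n(p)=o(n)$. Leverages may equal one, and the family may contain models of any dimension and any bias.

**Theorem 1.** *There are statistics $t_p$, depending only on $Y$, the candidates and independent random numbers, such that under Conditions 1–3 every minimizer $\hat p$ of $W_n$ is asymptotically optimal.*

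The same rule serves for all $\mu$, $F$ and $N$. Its moment requirement is sharp, apart from the boundary value.

**Theorem 2.** *Let $N\ge1$, and let $F$ be Student's law with $2<\nu<2N+2$ degrees of freedom. There are families $P_n$ and sets of means $\mathcal M_n$ with the following two properties. Along every sequence $\mu\in\mathcal M_n$, Conditions 1 and 3 hold and $\sum_p R_n(p)^{-N}\to0$. No rule is asymptotically optimal along all these sequences, even if it knows $F$.*

*Remark 2.* Theorem 1 places its regularity assumptions on the true density instead of the working likelihood and the design. It therefore does not contain every case of Härdle's statement, which allows rough densities and, for bounded $\psi$, very heavy tails. Theorem 2 shows that moments are unavoidable once (1) is dropped. We do not know whether the assumption on the characteristic function is needed.

Section 2 derives Theorem 1 from three lemmas, and Section 3 gives examples. Section 4 discusses other methods and proves Theorem 2. The lemmas are proved in Section 5.

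## 2. Proof of Theorem 1

The following lemmas assume Conditions 1–3. All $o_p$ terms are uniform over $P_n$.

**Lemma 1.** *There is $c>0$ such that, with probability tending to one, $L_n(p)\ge cR_n(p)$ for all $p$.*

**Lemma 2.** *We have $\hat\sigma^2\xrightarrow{p}\sigma^2$ and*
$$\|M_pe\|^2=\sigma^2k(p)+o_p(R_n(p)),\qquad \mathrm{RSS}(p)=\|e\|^2+B(p)-\sigma^2k(p)+o_p(R_n(p)).$$

**Lemma 3.** *There are statistics $t_p$, depending only on $Y$, the candidates and independent random numbers, with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one,*
$$|t_p-\langle e,u_p\rangle|\le\varepsilon R_n(p)^{1/2}\quad\text{for all }p\text{ with }k(p)\le\delta n .$$

Fix $\varepsilon\in(0,1)$ and take $\delta\le\varepsilon$ as in Lemma 3. The statements below hold with probability tending to one, and $C$ does not depend on $\varepsilon$.

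Lemmas 1 and 2 give $\|g_p\|\le L_n(p)^{1/2}+\|M_pe\|\le CL_n(p)^{1/2}$. The last three terms of (2) add up to $\|M_pe+g_p\|^2\ge0$, so the positive part in $W_n$ cannot increase the error in estimating their sum. Hence
$$|W_n(p)-\|e\|^2-L_n(p)|\le C\varepsilon L_n(p)\qquad\text{if }k(p)\le\delta n. \tag{3}$$
If $k(p)>\delta n$, then
$$W_n(p)-\|e\|^2\ge B(p)-o_p(n+B(p))+\delta^2n\ge\delta^2n/2 .$$

Let $p^*$ minimize $L_n$. By Lemma 1 and Condition 3, $k(p^*)=o_p(n)$, and then $W_n(p^*)-\|e\|^2=o_p(n)$ by (3). Thus $k(\hat p)\le\delta n$. Applying (3) to $\hat p$ and $p^*$ gives
$$(1-C\varepsilon)L_n(\hat p)\le(1+C\varepsilon)L_n(p^*).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 3. Examples

**Example 1 (error laws).** The smoothness in Condition 1 holds with $\alpha=1/2$ if $\log f$ is Lipschitz and its derivative has bounded variation. Indeed, $|\Delta_x(u)-xs(u)|$ is then at most $O(x^2)$ plus $|x|$ times the variation of $s$ on $[u-|x|,u+|x|]$, and this variation has mean square $O(|x|)$. This covers the Student, logistic and Laplace laws, and centered asymmetric Laplace laws. All of them are infinitely divisible, so their characteristic functions have no real zeros.

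The smoothness also holds for normal laws. It passes to finite mixtures by convexity of $(a,b)\mapsto|a|^t/b^{t-1}$ for $t\ge2$. Hence finite scale mixtures of centered normal laws satisfy Condition 1.

**Example 2 (fitting methods).** Any Borel rule with values in $V_p$ becomes equivariant if it is applied to $Y-M_pY$ and $M_pY$ is added to the result. For Huber's estimate, regression quantiles, redescending M-estimates, MM-estimates and least trimmed squares, this only fixes how ties are broken. All of them may be candidates at once. If the true likelihood is among those tried, then under Conditions 1–3 the selected fit is asymptotically at least as good as the best maximum likelihood fit for the true density.

**Example 3 (hierarchical models).** Suppose that there is a bounded number of candidates of each dimension and that $R_*=\min_pR_n(p)\to\infty$. For every $N>1$,
$$\sum_pR_n(p)^{-N}\le C\sum_{k\ge1}\max(k,R_*)^{-N}\to0 .$$
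So any moment of order above four gives Condition 2. In polynomial or trigonometric regression the dimension may run up to $n$, and the design points are arbitrary. For these two problems Härdle's examples require $k(p)^3/n\to0$.

## 4. Other methods and the moment condition

For least squares fits $g_p=0$, and $W_n$ is Mallows' $C_p$ plus $k(p)^2/n$. For Gaussian errors one may take $t_p=0$, because $u_p$ is a function of $Y-M_pY$ and so is independent of $M_pe$. For other laws this independence is lost.

Härdle's score can fail without (1). Take standard normal errors and a nonlinear $\psi$ from a likelihood with unique mode at zero, so that $\gamma>1$. Let $K=\lfloor\sqrt n\rfloor$, and let the two models be spanned by the first $K$ and the first $2K$ coordinate vectors. Put $\mu_i=a$ for $K<i\le2K$ and $\mu_i=0$ otherwise, where $1<a^2<2\gamma-1$. The score of the larger model exceeds that of the smaller by $(2\gamma-1-a^2+o_p(1))K$. So the smaller is chosen, and the loss ratio tends to $(1+a^2)/2>1$.

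Our estimates $t_p$ draw on several known ideas.

- Perturbing the responses to estimate a covariance term is the approach of Efron (2004) and Oliveira, Lei and Tibshirani (2021).
- The entropy calculation in Lemma 5 adapts the method of Kaimanovich and Vershik (1983); see also Benjamini et al. (2015).
- Expressing the error through likelihood ratios of shifts is a form of the generalized Tweedie formula (Raphan and Simoncelli, 2011; Torres, 2026).
- The randomized choice in Lemma 7 follows the idea of reproducible algorithms (Impagliazzo et al., 2022).

Lemma 5 uses the minimax theorem, and the thresholds in the proof of Lemma 3 are not made explicit. Theorem 1 thus establishes that optimal selection is possible, and leaves open how to compute it efficiently.

For least squares, the connection between moments and the number of models appears in Li (1987) and Baraud (2000). The following argument applies to every selection rule.

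**Proof of Theorem 2.** Let $K=\lfloor n^{2/\nu}\rfloor$ and $m=\lfloor n/K\rfloor-1$. Take disjoint sets $I_0,\dots,I_m$ of $K$ coordinates each. Candidate $j=0,\dots,m$ is the least squares fit in the coordinate space of $I_0\cup I_j$. Put $a_0=2\sigma\sqrt K$. Let $\mathcal M_n$ consist of zero and the vectors with a single nonzero entry, of size $a\in[a_0,2a_0]$, located in $I_1\cup\dots\cup I_m$. Then
$$\sum_p R_n(p)^{-N}=O(K^{\nu/2-1-N})\to0,\qquad \min_pL_n(p)=O_p(K)=o_p(n).$$

If $\mu=0$, then $L_n(0)=(\sigma^2+o_p(1))K$. Moreover $L_n(j)-L_n(0)\ge\sigma^2K/2$ for all $j\geq1$ with probability tending to one, since sums of nonnegative variables have exponentially small lower tails. If the nonzero entry lies in $I_j$, then $L_n(0)\ge(5\sigma^2-o_p(1))K$ and $L_n(j)=(2\sigma^2+o_p(1))K$. A rule that is optimal along all sequences must therefore satisfy $P_0(\hat p=0)\to1$ and $\bar P(\hat p=0)\to0$. Here $P_0$ is the law under $\mu=0$, and $\bar P$ is the mixture with uniformly distributed location and size.

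Let $A$ be the event that $Y_i\in[a_0,2a_0]$ for some $i\in I_1\cup\dots\cup I_m$. Since $mKa_0^{-\nu}$ is of order one, $P_0(A)$ is bounded away from zero. On $A$,
$$\frac{d\bar P}{dP_0}\ge\frac1{mK}\,\frac{a_0^{-1}\int_{a_0}^{2a_0}f(Y_i-a)\,da}{f(Y_i)}\ge \frac{c\,a_0^{\nu}}{mK}\ge c'>0 .$$
Thus $\bar P(\hat p=0)\ge c'P_0(A\cap\{\hat p=0\})$, which does not tend to zero. This is a contradiction. ∎

## 5. Proofs

Besides the inequalities of Hoeffding and Pinsker and the minimax theorem of Sion (1958), we use the following results. In the first two, the $X_i$ are independent and centered.

- For $1\le t\le2$, $E|\sum X_i|^t\le2\sum E|X_i|^t$ (von Bahr and Esseen, 1965).
- For $t\ge2$, $P(|\sum X_i|>x)\le C_tx^{-t}\sum E|X_i|^t+2\exp(-c_tx^2/\sum EX_i^2)$ (Fuk and Nagaev, 1971).
- For martingale differences and $t\ge2$, $\|\sum X_i\|_t^2\le C_t\sum\|X_i\|_t^2$ (from Burkholder's inequality).
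- A convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most one (Boucheron, Lugosi and Massart, 2013, Chapter 3).
- A centered Gaussian vector $\zeta$ satisfies $P(\|\zeta\|_\infty\le1)\ge\prod_iP(|\zeta_i|\le1)$ (Šidák, 1967).
- The translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1$ (Wiener, 1932).

**Classes of error laws.** For an integer $l\ge2$, let $\mathcal F_l$ consist of the centered laws with a positive density and a characteristic function without real zeros that satisfy
$$E|e|^{4+1/l}\le l,\qquad E|s(e)|^{2+1/l}\le l,\qquad \|\Delta_x(e)-xs(e)\|_2\le l|x|^{1+1/l}\quad(|x|\le1/l).$$
Let $\Theta_l$ consist of the pairs $(\mu,F)$ with $F\in\mathcal F_l$ such that, for some $N\in[1,l]$,
$$E|e|^{2N+2+1/l}\le l,\qquad \sum_pR_n(p)^{-N}\le1.$$
Under Conditions 1 and 2 there are $l_0,n_0$ such that the true pair lies in $\Theta_l$ for all $l\ge l_0$ and $n\ge n_0$.

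Write $I=Es(e)^2$, and give $\mathcal F_l$ the separable metric $d(F,F')=\int|F-F'|$. The following facts hold uniformly on $\mathcal F_l$.

(F1) *$Es(e)\kappa(e)=E\kappa'(e)$ whenever $\kappa'$ is bounded and continuous.* Divide the identity $E\Delta_x(e)\kappa(e)=E\kappa(e+x)-E\kappa(e)$ by $x$ and let $x\to0$. In particular $Es(e)=0$, $Es(e)e=1$ and $I>0$.

(F2) *For $|x|,|y|\le1/l$, $E\Delta_x\Delta_y=Ixy+O\big(|xy|(|x|^{1/l}+|y|^{1/l})\big)$.* This follows from the definition of $\mathcal F_l$.

(F3) *For fixed $z$, the ratio $f(e-z)/f(e)$ has mean one and a bounded moment of some order above one.* By (F2) and Cauchy–Schwarz, $P(e+x\in A)\le CP(e\in A)^{1/2}$ for $|x|\le1/l$ and all Borel $A$. Iteration gives $P(e+z\in A)\le C^2P(e\in A)^\beta$ for some $\beta>0$. Take for $A$ the set where the ratio exceeds $t$. Then the expectation of the ratio over this set is at most $C^2t^{-\beta}$, which proves the claim.

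(F4) *If $F\to F_0$ in $\mathcal F_l$, then $\int(1+u^2)|f-f_0|\to0$ and $I\to I_0$.* We have $\|f(\cdot-x)-f\|_1\le C|x|$. So $f$ is uniformly approximated in $L^1$ by its convolutions with narrow Gaussian kernels, and these converge in $L^1$ by Scheffé's theorem. The bound on fourth moments supplies the weight $1+u^2$. Next, $I$ is uniformly approximated by $E\min(\Delta_x^2/x^2,t)$ for $t$ large and $x$ small. This is the integral of a Lipschitz function of $(f(u-x),f(u))$, so it is continuous in $L^1$.

**Lemma 4.** *Let $\Pi$ be an orthogonal projection of rank $k$.*

*(a) Let $N\in[1,l]$, $E|e|^{2N+2+1/l}\le l$, $w\ge2$, $k\le Jw$ and $\|b\|^2\le w$. Then*
$$P\Big(\big|\|\Pi e\|^2-\sigma^2k\big|+2|\langle e,b\rangle|>\frac{w}{(\log w)^5}\Big)\le C(l,J)\,w^{-N-1/(4l)} .$$

*(b) Let $X_i$ be i.i.d. with a bounded moment of some order above two, and suppose $EX_i=0$ or $\Pi\mathbf 1=0$. If $k\le K$ and $\varepsilon>0$ is fixed, then*
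$$P\big(\big|\|\Pi X\|^2-k\operatorname{Var}X_1\big|>\varepsilon K\big)\le CK^{-c}.$$

*Proof.* (a) Put $q=2N+2+1/l$ and $x=w/(\log w)^5$. The martingale inequality, applied once to $\langle e,b\rangle$ and twice to $\sum_{i<j}\Pi_{ij}e_ie_j$, bounds their $q$th moments by $Cw^{q/2}$. For the diagonal part $\sum\Pi_{ii}(e_i^2-\sigma^2)$, the Fuk–Nagaev inequality with $t=q/2$ bounds the tail at $x/3$ by $Cwx^{-q/2}+2e^{-cx^2/w}$. Since $1-q/2=-N-1/(2l)$, the claim follows.

(b) We may center $X$. The off-diagonal part has variance $O(K)$, and the von Bahr–Esseen inequality controls the diagonal part. ∎

**Proof of Lemma 1.** Fix $l$ with $F\in\mathcal F_l$. For a candidate $p$, put $k=k(p)$ and
$$A=\{x:\|\hat\mu_p(\mu+x)-M_p\mu\|\le c\sqrt k\}.$$
By equivariance, $\{v\in V_p:x+v\in A\}$ is a ball of radius $c\sqrt k$ for each $x$.

Let $\zeta$ be standard Gaussian in $V_p$. Since $P(|\zeta_i|>1)\le\min((M_p)_{ii},1/2)$, Šidák's inequality gives $P(\|\zeta\|_\infty\le1)\ge e^{-2k}$. Also $P(\|\zeta\|^2>16k)\le e^{-3k}$. So the set $\Omega=\{\|\zeta\|_\infty\le1,\ \|\zeta\|^2\le16k\}$ has probability at least $e^{-3k}$.

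For fixed $\zeta\in\Omega$, Cauchy–Schwarz and (F2) give
$$P(e\in A)^2\le e^{Ck}P(e+\zeta/l\in A).$$
A ball of radius $cl\sqrt k$ has Gaussian measure at most $(C'cl)^k$. Averaging over $\zeta$ therefore gives $P(e\in A)\le e^{-k}$ for small $c$. Outside $A$ we have $L_n(p)\ge B(p)+c^2k$.

Candidates with $B(p)\ge k(p)$ satisfy $L_n(p)\ge R_n(p)/2$ anyway. For the others, the exceptional probabilities sum to at most $\sum_pe^{-R_n(p)/2}\to0$. ∎

**Proof of Lemma 2.** For every subspace $V$,
$$\|Y-\Pi_VY\|^2=\|e\|^2+B(V)-\|\Pi_Ve\|^2+2\langle e,\mu-\Pi_V\mu\rangle. \tag{4}$$
Lemma 4(a) with $w=R_n(p)$ and a union bound give the two expansions. Uniformly over $k(p)\le n/2$, they imply
$$\frac{\mathrm{RSS}(p)}{n-k(p)}=\sigma^2+o_p(1)+(1+o_p(1))\frac{B(p)}{n-k(p)}.$$
By Lemma 1 and Condition 3, $\min_pR_n(p)=o(n)$. Hence $\hat\sigma^2\xrightarrow{p}\sigma^2$. ∎

The next lemma is the main tool. It says that averages of likelihood ratios can be estimated against arbitrary data-dependent weights, without knowledge of the underlying density.

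**Lemma 5.** *Let $\lambda\ge2$ and $v_1,\dots,v_D\in\mathbb R^n$. Let $G_1,\dots,G_M:\mathbb R^n\to[-1,1]^D$ be Borel, with $\log D,\log M\le\lambda^2$. For a positive density $\pi$ on $\mathbb R^n$ put*
$$\Lambda_a(y)=\frac{\pi(y-v_a)}{\pi(y)},\qquad\bar\Lambda=\frac1D\sum_a\Lambda_a .$$
*Call $\pi$ admissible if $E_\pi|\bar\Lambda-1|\le\lambda^{-40}$. There are Borel functions $T_1,\dots,T_M$ such that, for every admissible $\pi$,*
$$E_\pi\max_j\Big|T_j-\frac1D\sum_a\Lambda_aG_{ja}\Big|\le C\lambda^{-5},$$
*where $C$ is an absolute constant.*

*Proof.* Put $m=\lceil\lambda^{12}\rceil$ and $\delta=m\lambda^{-40}$. Let $Y_0\sim\pi$ and $Y_i=Y_{i-1}+v_{A_i}$, where $Y_0,A_1,\dots,A_m$ are independent and the $A_i$ are uniform on $\{1,\dots,D\}$.

The density of $Y_1$ is $\pi\bar\Lambda$. Thus, for admissible $\pi$, each $Y_i$ has law within $\delta$ of $\pi$ in total variation. Consequently the law of $(A_m,Y_m)$ is within $\delta$ of that of $(A_1,Y_1)$. The conditional law of $A_1$ given $Y_1=y$ is
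$$q_\pi(a|y)=\frac{\Lambda_a(y)}{D\bar\Lambda(y)}.$$

Write $\mathrm{Ent}$ for Shannon entropy, and put $h=\mathrm{Ent}(A_1|Y_1)$. By the chain rule and independence,
$$\mathrm{Ent}(A_1,\dots,A_m|Y_m)=\sum_i\mathrm{Ent}(A_i|Y_i)\ge\sum_i\mathrm{Ent}(A_i|Y_i,A_1,\dots,A_{i-1})=mh .$$
Let $\tilde q=(1-\delta)q_\pi+\delta/D$, so that $0\le-\log\tilde q\le\log(D/\delta)$. The pairs $(A_i,Y_m)$ all have the same law, so
$$E[-\log\tilde q(A_i|Y_m)]\le E[-\log\tilde q(A_1|Y_1)]+\delta\log(D/\delta)\le h+2\delta+\delta\log(D/\delta).$$
Hence the expected Kullback–Leibler divergence of the law of $(A_1,\dots,A_m)$ given $Y_m$ from $\tilde q(\cdot|Y_m)^{\otimes m}$ is at most
$$m\delta\big(2+\log(D/\delta)\big)=O(\lambda^{-14}).$$

Let $\mathsf S_\pi$ be the law of $(Y_m,A_1,\dots,A_m)$, and let $\mathsf Q_\pi$ have density $\pi(y)\prod_iq_\pi(a_i|y)$. Apply Pinsker's inequality, then replace $\tilde q$ by $q_\pi$ and the law of $Y_m$ by $\pi$. These replacements cost at most $(m+1)\delta$, so
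$$\|\mathsf S_\pi-\mathsf Q_\pi\|_{TV}=O(\lambda^{-7}). \tag{5}$$

Consider a finite mixture $\bar\pi=\sum_b w_b\pi_b$ of admissible densities. It is admissible, and $\mathsf S_{\bar\pi}=\sum_b w_b\mathsf S_{\pi_b}$. By (5), $\sum_b w_b\mathsf Q_{\pi_b}$ is within $O(\lambda^{-7})$ of $\mathsf Q_{\bar\pi}$. Define
$$X_j^\pi(y)=\sum_aq_\pi(a|y)G_{ja}(y),\qquad \hat X_j=\frac1m\sum_iG_{ja_i}(y).$$
Under $\mathsf Q_\pi$, Hoeffding's inequality gives
$$E\max_j|\hat X_j-X^\pi_j|\le\{2\log(2M)/m\}^{1/2}=O(\lambda^{-5}).$$
Use this for each $\pi_b$ and for $\bar\pi$. Since $\hat X_j$ does not depend on the density, the triangle inequality yields
$$\sum_bw_bE_{\pi_b}\max_j|X_j^{\bar\pi}-X_j^{\pi_b}|\le C\lambda^{-5}. \tag{6}$$

The maps $T:\mathbb R^n\to[-1,1]^M$ form a convex, weak\* compact subset of $L^\infty$. The risk $E_\pi\max_j|T_j-X_j^\pi|$ is convex and weak\* lower semicontinuous in $T$, being a supremum of continuous affine functionals. By (6) and the minimax theorem, for every finite set of admissible densities some $T$ has all its risks at most $C\lambda^{-5}$. By compactness, one $T$ serves for all admissible densities. Finally,
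$$\Big|X_j^\pi-\frac1D\sum_a\Lambda_aG_{ja}\Big|\le|\bar\Lambda-1|. \qquad ∎$$

For the next two lemmas fix $l$ and a reference law $F_0\in\mathcal F_l$, with corresponding $f_0,s_0,I_0,\sigma_0$. Let $r\ge2$ be an integer and $\lambda=\log r$. Call an event *likely* if its probability is at least $1-C\lambda^{-2}$. Here $C$ may depend on $l$, $F_0$ and the fixed constants of the construction, but not on $n,r,\mu,F$ or the candidates. We may therefore assume that $r$ is large. The statistics constructed may depend on $F_0$, but not on $F$ or $\mu$.

Write $[x]_\tau$ for coordinatewise clipping to $[-\tau,\tau]$. If $\operatorname{ave}X_i^2\le1$, Hölder's inequality gives
$$\operatorname{ave}\big(|X_i-[X_i]_\tau|\,|Z_i|\big)\le\tau^{-1/2}(\operatorname{ave}Z_i^4)^{1/4}. \tag{7}$$

**Lemma 6.** *Fix $J\ge1$ and $\varepsilon\in(0,1)$, and put $K=Jr$. There is a neighborhood of $F_0$ in $\mathcal F_l$ with the following property. Let $S$ be a subspace with $\dim S\le K$, and let $x_1,\dots,x_M$ be Borel maps from $\mathbb R^n$ into its unit ball, with $\log M\le\lambda^2$. There are statistics $t_1,\dots,t_M$ such that, if $F$ lies in the neighborhood and $B(S)\le2lK$, it is likely that*
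$$\max_j|t_j-\langle e,x_j(Y)\rangle|\le\varepsilon\sqrt K .$$

*Proof.* It suffices to obtain an error $O(\varepsilon\sqrt K)$ with a constant depending only on $l$. We drop the index $j$; all bounds hold for all $j$ simultaneously. Lemma 5 will be applied to the density $\pi(y)=\prod_if(y_i-\mu_i)$ of $Y$.

*Step 1: splitting by leverage.* Let $\eta>0$ be a small constant, to be fixed in Step 3. Put $H=\{i:(\Pi_S)_{ii}>\eta\}$, so that $|H|\le K/\eta$. For $x\in S$ write
$$x=x^H+\bar x+\Gamma x,$$
where $x^H$ is the restriction of $x$ to $H$ and $\bar x$ is its projection on the indicator of $H^c$. The linear map $\Gamma$ is a contraction on $S$, its range is orthogonal to $\mathbf 1$, and $\|\Gamma x\|_\infty\le2\sqrt\eta\,\|x\|$.

Let $U$ be spanned by the left singular vectors of $\Gamma$ with singular value at least $\varepsilon$. Then
$$U\perp\mathbf 1,\qquad(\Pi_U)_{ii}\le4\eta/\varepsilon^2,\qquad\|\Gamma x-\Pi_U\Gamma x\|\le\varepsilon\|x\| .$$
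By Chebyshev's inequality, and by Lemma 4(b) for the range of $\Gamma$, it is likely that $\bar x$ and $\Gamma x-\Pi_U\Gamma x$ contribute only $O(\varepsilon\sqrt K)$ to $\langle e,x\rangle$.

It remains to treat directions in the unit balls of $U$ and of $\mathbb R^H$. If one of these spaces has dimension at most $\sqrt r$, the estimate zero suffices there by Markov's inequality. So assume that both dimensions exceed $\sqrt r$.

*Step 2: the score on $U$.* Put $D=\dim U$. A uniformly random orthonormal basis $(z_a)$ of $U$ satisfies
$$E\sum_{a,i}z_{ai}^4=\frac{3}{D+2}\sum_i(\Pi_U)_{ii}^2\le3.$$
Fix a basis with $\sum_{a,i} z_{ai}^4\le3$. Then $\omega_a=\|z_a\|_\infty^{1/l}\le1$ satisfies $\operatorname{ave}\omega_a=O(D^{-1/(4l)})$.

Since $E\langle e,z_a\rangle^4$ is bounded, it is likely that $\operatorname{ave}\langle e,z_a\rangle^4\le\varepsilon^4\lambda^2$. By (7) we may therefore clip the coordinates of $x$ in this basis so that $|\langle x,z_a\rangle|\le\lambda/\sqrt D$. This changes $\langle e,x\rangle$ by at most $\varepsilon\sqrt K$.

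Take $v_a=z_a/\lambda$, so that $\Lambda_a=\prod_i(1+\Delta_{v_{ai}}(e_i))$. By (F2), $E\Lambda_a\Lambda_b\le e^{\gamma_{ab}}$, where
$$\gamma_{ab}=\sum_iE\Delta_{v_{ai}}\Delta_{v_{bi}}=\lambda^{-2}\{I\,1_{a=b}+O(\omega_a+\omega_b)\}.$$
Thus $\operatorname{Var}\bar\Lambda=O(D^{-1/(4l)})$, and $\pi$ is admissible for large $r$.

On expanding the product $\Lambda_a$, the terms of degree at least two have total second moment at most $e^{\gamma_{aa}}-1-\gamma_{aa}$. The terms of degree one differ from $\langle s(e),v_a\rangle$ by $O(\omega_a)$ in $L^2$. Hence
$$\sum_aE\big(\Lambda_a-1-\langle s(e),v_a\rangle\big)^2=O(D\lambda^{-4}). \tag{8}$$

Apply Lemma 5 with $G_a=\sqrt D\langle x,z_a\rangle/\lambda$, and estimate $\langle s(e),x\rangle$ by $\lambda^2\sqrt D\,(T-\operatorname{ave}G_a)$. The maximal error is at most the sum of two terms. The first, from Lemma 5, has mean $O(\lambda^{-3}\sqrt D)$. The second, from (8) and Cauchy–Schwarz, has mean square $O(\lambda^{-2}D)$. So it is likely that $\langle s(e),x\rangle/I_0$ is estimated to within $\varepsilon\sqrt K$.

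*Step 3: the part orthogonal to the score.* For a smooth, compactly supported function $\kappa$, put $\chi(u)=u-s(u)/I_0-\kappa(u)$. Choose $\kappa$ so close to $u-s_0(u)/I_0$ in $L^2(F_0)$ that
$$\|\chi(e)\|_2<\varepsilon,\qquad|E\kappa'(e)|<\varepsilon \tag{9}$$
at $F=F_0$. The second inequality can be met by (F1), because $u-s_0/I_0$ is orthogonal to $s_0$. Since
$$E\chi^2=E(e-\kappa)^2-2(1-E\kappa')/I_0+I/I_0^2,$$
(F4) shows that (9) persists near $F_0$. By Lemma 4(b), it is likely that $\|\Pi_U\chi(e)\|\le2\varepsilon\sqrt K$.

It remains to estimate $\langle\kappa(e),x\rangle$. Rescale so that $\|x\|\le\sqrt K$; the permitted error is now $O(\varepsilon K)$. Put $b=\mu-\Pi_S\mu$. The residual vector is $\hat e=Y-\Pi_SY=e+w$, with $w=b-\Pi_Se$. It is likely that $\|w\|^2\le4lK$.

We claim that, for a small enough constant $\theta>0$, it is likely that
$$\sup\big|\langle[z]_\theta,\kappa(e+w)-\kappa(e)\rangle\big|=O(\varepsilon K), \tag{10}$$
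where the supremum is over $z\in U$ with $\|z\|^2\le K$ and $w\in b+S$ with $\|w\|^2\le4lK$. For fixed $z,w$, Taylor's formula bounds the absolute value of the mean by
$$\varepsilon\|z\|\|w\|+\tfrac12\theta\|\kappa''\|_\infty\|w\|^2.$$
By Hoeffding's inequality, a deviation $\varepsilon K$ from the mean has probability at most $2e^{-cK/\theta^2}$. The inner product is $C\sqrt K$-Lipschitz in $(z,w)$, which ranges over a set of dimension at most $2K$. So a net of $e^{C'K}$ points suffices. The constants $c,C,C'$ do not depend on $\theta$, and (10) follows for small $\theta$. Also require $2\sqrt l\,\theta\|\kappa'\|_\infty\le\varepsilon$.

Consider the closed, convex, symmetric set
$$\mathcal C=\{z\in U:\|z-[z]_\theta\|\le\theta\sqrt K\}.$$
Let $x^*$ be its nearest point to $x$, so that $\|x^*\|\le\|x\|$. Our estimate is $\langle\kappa(\hat e),x^*\rangle$. By (10) and the definition of $\mathcal C$, it differs from $\langle\kappa(e),x^*\rangle$ by $O(\varepsilon K)$.

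Put $Z=\Pi_U\kappa(e)/\varepsilon$. Since $U\perp\mathbf 1$ and $\kappa$ is bounded, $EZ_i^4\le C(\Pi_U)_{ii}^2$. Hence
$$E\|Z-[Z]_\theta\|^2\le\theta^{-2}\sum_iEZ_i^4\le C'\eta K,$$
with $C'$ independent of $\eta$. Now fix $\eta$ so that $C'\eta\le\theta^2/4$. The distance $\|Z-[Z]_\theta\|$ is a convex Lipschitz function of the bounded independent variables $\kappa(e_i)$, so its variance is bounded. It is therefore likely that $\pm Z\in\mathcal C$. In that case the projection inequality gives
$$|\langle\kappa(e),x-x^*\rangle|=\varepsilon|\langle Z,x-x^*\rangle|\le\varepsilon\langle x^*,x-x^*\rangle\le\varepsilon K .$$
This completes the treatment of $U$.

*Step 4: the coordinates in $H$.* Put $\varepsilon'=\varepsilon\sqrt\eta$ and $\tau=(\varepsilon')^{-2}$. An error $O(\varepsilon'|H|^{1/2})$ suffices. By Wiener's theorem there are finitely many real $c_b,y_b$ such that
$$\int\Big|uf(u)-\sum_bc_bf(u-y_b)\Big|\,du<\varepsilon'/\tau$$
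at $f=f_0$. By (F4) this persists near $F_0$.

Put $A(u)=\sum_bc_bf(u-y_b)/f(u)$, so that $E|A(e)-e|<\varepsilon'/\tau$. By (F3) and the von Bahr–Esseen inequality, it is likely that
$$\operatorname{ave}_H|A(e_i)-e_i|\le2\varepsilon'/\tau,\qquad\operatorname{ave}_He_i^4\le2l .$$
For $x$ in the unit ball of $\mathbb R^H$, put $X=|H|^{1/2}x$. Then (7) gives
$$\langle e,x\rangle=|H|^{1/2}\big\{\operatorname{ave}_H[X_i]_\tau A(e_i)+O(\varepsilon')\big\}.$$

Use the shifts indexed by $(i,b)$, $i\in H$, that move coordinate $i$ by $y_b$. Their likelihood ratios are $\Lambda_{(i,b)}=f(e_i-y_b)/f(e_i)$. By (F3) and the von Bahr–Esseen inequality, $E|\bar\Lambda-1|\le C|H|^{-c}$, so $\pi$ is admissible for large $r$. Apply Lemma 5 with weights
$$G_{(i,b)}=\frac{c_b[X_i]_\tau}{\tau\max_{b'}|c_{b'}|}.$$
It estimates the last average with maximal error of mean $O(\lambda^{-5})$. This error is likely to be below $\varepsilon'$. ∎

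Next we replace the many candidates of a given size by a single subspace. Put
$$\mathcal G(r,l)=\{p:k(p)\le r,\ B(p)\le lr\}.$$
Let $\hat F_r$ be the empirical law of the least squares residuals of the candidate with the smallest RSS among those with $k(p)\le r$.

**Lemma 7.** *There are $\rho>0$ and $C_0$, depending only on $l$ and $F_0$, and randomized statistics $t_p$ for $k(p)\le r$, with the following property. Suppose $(\mu,F)\in\Theta_l$ and $\mathcal G(r,l)\neq\emptyset$. Then it is likely that $d(\hat F_r,F)\le C_0\sqrt{r/n}$. If also $d(F,F_0)\le3\rho$, it is likely that*
$$\max_{p\in\mathcal G(r,l)}|t_p-\langle e,u_p\rangle|\le\sqrt r/l .$$

*Proof.* Only candidates with $k(p)\le r$ occur in this proof. Write $\mathcal G=\mathcal G(r,l)$ and $w_p=r+B(p)\ge R_n(p)$. Choose $\theta>0$ with $(3l+11)\theta\le1/(4l^2)$, and put $J=\lceil1/\theta\rceil+1$. Define
$$Q(V)=\|Y-\Pi_VY\|^2+\sigma_0^2\dim V,\qquad\bar Q(V)=B(V)+(\sigma_0^2-\sigma^2)\dim V .$$
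We have $\sum_pw_p^{-N-1/(4l)}\le r^{-1/(4l)}$. So by (4) and Lemma 4(a), for each fixed $S$ with $\dim S\le Jr$ it is likely that
$$|Q(S+V_p)-\|e\|^2-\bar Q(S+V_p)|\le w_p\lambda^{-5}\quad\text{for all }p. \tag{11}$$
Likewise it is likely that $\|M_pe\|^2\le\sigma^2r+w_p\lambda^{-5}$ for all $p$.

Take $S=\{0\}$. Every candidate whose RSS does not exceed that of some member of $\mathcal G$ then has $B(p)=O(r)$. There are $O(r^l)$ candidates with this bias bound. Hence the $\lfloor e^{\lambda^2}\rfloor$ candidates with the smallest RSS include $\mathcal G$. Call them the *short list*.

The residual vector defining $\hat F_r$ is within $O(\sqrt r)$ of $e$. The empirical law of $e$ has expected distance at most $n^{-1/2}\int\sqrt{F(1-F)}=O(n^{-1/2})$ from $F$. With Markov's inequality, this proves the first assertion.

For the second, take $\rho$ so small that $|\sigma^2-\sigma_0^2|\le\theta/J$. Then $|\bar Q(V)-B(V)|\le\theta r$ whenever $\dim V\le Jr$. Draw independent standard exponential variables $\xi_{jp}$. Starting from $S_0=\{0\}$, put $S_j=S_{j-1}+V_{p_j}$ for $j\le J$, where $p_j$ minimizes
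$$Q(S_{j-1}+V_p)+\theta Q(V_p)-r\lambda^{-2}\xi_{jp}.$$
Define $\bar S_j$ by the same recursion with $\bar Q$ in place of $Q$ and the same $\xi_{jp}$. These subspaces are independent of $e$. The following three events are likely.

1. For all $j,p$ we have $\xi_{jp}\le(N+1)\log w_p$, and hence $r\lambda^{-2}\xi_{jp}\le(l+1)w_p/\lambda$. This follows from a union bound.
2. In each round of the $\bar Q$ recursion, the smallest value beats the second smallest by at least $r\lambda^{-4}$. Indeed, by lack of memory, the winning $\xi_{jp}$ exceeds the value needed to win by an amount stochastically at least standard exponential.
3. Inequality (11) holds for each of $S=\bar S_0,\dots,\bar S_{J-1}$.

Work on these events, and suppose that $S_{j-1}=\bar S_{j-1}$. Subtract the constant $(1+\theta)\|e\|^2$ from the $Q$ objective. Both objectives are then at least $\theta w_p/2-3r$ for every $p$, and at most $(2l+3)r$ on $\mathcal G$. So both minimizers have $w_p=O(r)$. For such $p$ the objectives differ by $O(r\lambda^{-5})$, which is less than half the gap. By induction, $S_j=\bar S_j$ for all $j$.

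Comparing the minimizer of the $\bar Q$ objective with any $p\in\mathcal G$ gives, on the first event alone,
$$B(\bar S_j)\le B(\bar S_{j-1}+V_p)+(l+5)\theta r. \tag{12}$$
In particular $B(\bar S_j)\le B(\bar S_1)\le2lr$ for $j\ge1$. So one of the decrements $B(S_j)-B(S_{j+1})$, $1\le j<J$, is at most $2l\theta r$. By (11), each decrement is within $3\theta r$ of $Q(S_j)-Q(S_{j+1})$.

Let $S$ be the $S_j$, $1\le j<J$, for which this observable difference is smallest. Its decrement is at most $(2l+6)\theta r$. Put $b=\mu-\Pi_S\mu$. For $p\in\mathcal G$, (12) gives
$$\|M_pb\|^2\le B(S)-B(S+V_p)\le(3l+11)\theta r\le r/(4l^2).$$
Now
$$\langle e,u_p\rangle=\langle e,\Pi_Su_p\rangle+\langle Y-\Pi_SY,u_p\rangle-\langle b,u_p\rangle .$$
The second term is observed, and the third is at most $\sqrt r/(2l)$ in absolute value.

We estimate the first term by the statistics of Lemma 6 for the subspace $S$, with $\varepsilon=1/(2l\sqrt J)$ and the directions $\Pi_Su_p$ of the short list. Off the short list put $t_p=0$. Decrease $\rho$ as Lemma 6 requires. Conditionally on the $\xi_{jp}$, that lemma applies to each of the fixed subspaces $\bar S_1,\dots,\bar S_{J-1}$, and $S$ is likely to be one of them. A union bound completes the proof. ∎

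**Proof of Lemma 3.** It remains to choose the reference law from the data. By separability, countably many of the open balls with center $F_0$ and radius $\rho$ from Lemma 7 cover $\mathcal F_l$. Enumerate these balls, for all $l$ together, as $(l_j,F_j,\rho_j)$, $j\ge1$.

Choose $m_j\ge j$ so large that $\min(r,n/r)\ge m_j$ has two consequences for the $j$th triple. First, $C_0\sqrt{r/n}\le\rho_j$. Second, the two exceptional probabilities in Lemma 7 add up to at most $2^{-j}(\log r)^{-3/2}$. These choices do not involve the true $\mu$ or $F$.

For $r=2,4,8,\dots$, call $j$ *eligible* if
$$m_j\le\min(r,n/r)\quad\text{and}\quad d(\hat F_r,F_j)\le2\rho_j .$$
At scale $r$, use the statistics of Lemma 7 for the first eligible $j$ with the largest $l_j$. Use zero if no $j$ is eligible. Let $r(p)$ be the smallest scale that is at least $k(p)$, so that $r(p)\le2k(p)$. Define $t_p$ as the statistic at scale $r(p)$, clipped to $[-\hat\sigma\sqrt{k(p)},\hat\sigma\sqrt{k(p)}]$.

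Fix $l\ge l_0$. Choose $j_0$ with $l_{j_0}=l$ and $d(F,F_{j_0})<\rho_{j_0}$, and put $\delta=1/(2m_{j_0})$. Consider the scales $r\le n/m_{j_0}$ with $\mathcal G(r,l)\ne\emptyset$. They all satisfy $r\ge R_*/(l+1)$, where $R_*=\min_pR_n(p)\to\infty$.

The conclusions of Lemma 7 hold simultaneously for these scales and for all $j$ with $l_j\ge l$ and $m_j\le\min(r,n/r)$, except on an event of probability at most
$$\sum_{i:\,2^i\ge R_*/(l+1)}(i\log2)^{-3/2}\to0 .$$
Outside this event, and for large $n$, the index $j_0$ is eligible. So the index $j$ actually used has $l_j\ge l$, and
$$d(F,F_j)\le d(F,\hat F_r)+d(\hat F_r,F_j)\le3\rho_j.$$
Its statistics therefore have error at most $\sqrt r/l$ on $\mathcal G(r,l)$.

Now let $k(p)\le\delta n$, so that $r(p)\le n/m_{j_0}$. By Lemma 2,
$$|\langle e,u_p\rangle|\le\|M_pe\|\le\hat\sigma\sqrt{k(p)}+o_p(R_n(p)^{1/2}).$$
If $p\in\mathcal G(r(p),l)$, the error of $t_p$ is thus at most $(\sqrt2/l+o_p(1))R_n(p)^{1/2}$. Otherwise $k(p)\le R_n(p)/l$, and clipping alone bounds the error by $(2\sigma/\sqrt l+o_p(1))R_n(p)^{1/2}$. Taking $l$ large proves the lemma. ∎
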